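# Modulation Estimators in the Presence of Heteroscedastic and Correlated Errors

Claude

*Autonomous unpublished manuscript*

Serban's oracle inequality for modulation estimators assumes uncorrelated errors, and that paper leaves open optimal adaptive estimation under correlation and fixed design. We treat this problem for an equispaced design. The errors are a stationary linear process multiplied by an unknown scale function of bounded variation, and eight moments suffice. The spectral density is unknown and regularly varying at the origin, so the memory may be short, long or negative. We extend the oracle inequality to this model, for general classes of modulators under Gaussian errors and for monotone classes otherwise. Given any bound on the speed of regular variation, the best monotone modulator is matched up to an error of smaller order than the Pinsker risk. Without such a bound, one estimator still attains the Pinsker risk on Sobolev ellipsoids, provided the smoothness and the spectral exponent have a known positive lower bound. The lower bound on the smoothness cannot be dropped. For nondegenerate Gaussian errors, the Pinsker risk is the asymptotic minimax risk among all estimators.

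**Key words and phrases:** correlated errors, heteroscedastic regression, long memory, means model, modulation estimator, oracle inequality, Pinsker constant.

## 1 Introduction

Our aim is to estimate a curve from one noisy record as accurately as if the variance and the autocorrelation of the noise were known. The starting point is Theorem 1 of Serban (2008), which builds on Beran and Dümbgen (1998). It compares the modulator that minimizes Stein's unbiased risk estimator (SURE) with the best modulator in a class. It assumes uncorrelated errors and requires estimates of all the coefficient variances. Its remainder is of order at least $n^{-1/2}$, which exceeds the minimax risk when the smoothness $\beta$ is larger than $1/2$.

We proceed in three steps. First, we extend the theorem to correlated coefficients and to a SURE criterion truncated at a random frequency (Theorem 1). Second, we choose that frequency and estimate the variances below it from the same record (Theorem 2). For the usual classes of modulators, the remainder is then of order
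$$\delta^{2\beta/(2\beta+\alpha)}\,r_n$$
(Theorem 3). Here $r_n$ is the Pinsker risk, $\alpha$ is the spectral exponent, and $\delta$ is a tolerance that must dominate the local departure of the spectrum from a power law. Third, we show that $r_n$ is attained adaptively and is minimax for nondegenerate Gaussian errors (Theorem 4). Theorem 5 gives the limits of these results.

For independent heteroscedastic errors, sharp adaptation is due to Efromovich and Pinsker (1996) and Galtchouk and Pergamenshchikov (2009). Ghosh et al. (2025) obtain fast rates for SURE with independent coordinates and known variances. Cavalier et al. (2002) treat known variances of power-law type. Cavalier (2004) applies unbiased risk estimation to fractional Gaussian noise and, as we recall it, also considers an unknown exponent in that parametric model.

For other dependent errors, Beran (1999) uses replicated records. Konev and Pergamenshchikov (2012) obtain sharp inequalities when the coefficient variances approach a constant. Hall, Lahiri and Polzehl (1995) select first-order optimal kernel bandwidths, and Serra, Krivobokova and Rosales (2018) adapt to unknown short-range dependence. The oracle inequality of Caron, Dedecker and Michel (2021) covers all three kinds of memory, but its leading constant exceeds one and its penalty depends on the covariance. Data-driven penalties are examined numerically there and in their 2026 paper. We know of no earlier result that attains the exact minimax constant across all three kinds of memory with an unknown scale function and an unknown nonparametric spectrum.

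## 2 Model

The procedure is applied to each curve separately, so we consider one curve:
$$Y_j=s(t_j)+\sigma(t_j)e_j,\qquad t_j=(j-\tfrac12)/n,\quad j=1,\dots,n.\tag{1}$$
We make three assumptions.

**(M1)** The function $\sigma\ge0$ has bounded variation, and $\bar\sigma^2=\int_0^1\sigma^2>0$.

**(M2)** $e_j=\sum_{l\in\mathbb Z}a_l\eta_{j-l}$, where $\sum a_l^2<\infty$ and the $\eta_l$ are i.i.d. with mean 0 and variance 1. Write $\mathbb Ee_0e_j=\frac1{2\pi}\int_{-\pi}^\pi\cos(j\lambda)g(\lambda)\,d\lambda$ with $g$ even. For some $\alpha\in(0,2)$,
$$\omega(x)=\sup_{0<\mu\le\lambda\le\min(2\mu,x)}\left|\log\frac{g(\lambda)}{g(\mu)}-(\alpha-1)\log\frac\lambda\mu\right|\longrightarrow0\quad\text{as }x\to0.\tag{2}$$

**(M3)** $\mathbb E|\eta_0|^{2q}<\infty$ for some $q\ge2$ with $q>2\alpha$.

Condition (2) says that $g$ is regularly varying at zero with index $\alpha-1$. Long memory corresponds to $\alpha<1$, and then four moments suffice. Negative memory corresponds to $\alpha>1$. All of $s,\sigma,g,\alpha$ are unknown. In asymptotic statements, $\sigma$ and the law of $e$ are fixed.

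## 3 Transformation

Let $\phi_1=1$ and $\phi_i(t)=\sqrt2\cos(\pi(i-1)t)$ for $2\le i\le n$. These functions are orthonormal on the design. The coefficients $Z_i=n^{-1}\sum_jY_j\phi_i(t_j)$ follow the means model
$$Z_i=\theta_i+\xi_i,\qquad \mathbb E\xi_i=0,\quad \mathbb E\xi_i^2=v_i,\qquad i=1,\dots,n.\tag{3}$$
The $\xi_i$ are correlated. The loss is $L(\hat\theta)=\|\hat\theta-\theta\|^2$, which is the average squared error at the design points. As in Serban's theorem, smoothness is imposed on the means:
$$\Theta(\beta,c)=\Big\{\theta\in\mathbb R^n:\sum_i i^{2\beta}\theta_i^2\le c^2\Big\}.$$
Put $V(N)=\sum_{i\le N}v_i$ and $u(x)=\bar\sigma^2g(\pi x/n)/n$. We call $\kappa$ a *correlation bound* on a set of indices if $\operatorname{Cov}(\xi)\preceq\kappa\operatorname{diag}(v_i)$ on that set.

**Lemma 1** *Under (M1) and (M2), there are $C,x_0>0$ such that*
$$|v_i/u(i)-1|\le C\{\omega(2\pi i/n)+i^{-1/2}\},\qquad i\le x_0n.$$
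*If $m<M$ are powers of two with $m\to\infty$ and $M/n\to0$, there is a correlation bound $\kappa=O(\log n)$ on $(m,M]$.*

Define the effective dimension $D_n=o(n)$ and the Pinsker risk $r_n$ by
$$D_n^{2\beta+1}u(D_n)\sim\frac{c^2(\alpha+\beta)(\alpha+2\beta)}{\beta},\qquad r_n=\Big(1+\frac{2\beta}\alpha\Big)c^2D_n^{-2\beta}.\tag{4}$$
By regular variation, $D_n$ exists, is unique up to asymptotic equivalence, and equals $n^{\alpha/(2\beta+\alpha)+o(1)}$. If $g(\lambda)\sim G\lambda^{\alpha-1}$, then
$$r_n\sim\frac1\alpha\big\{(\alpha+2\beta)c^2\big\}^{\frac{\alpha}{2\beta+\alpha}}\left\{\frac{\beta\bar\sigma^2G\pi^{\alpha-1}}{(\alpha+\beta)n^\alpha}\right\}^{\frac{2\beta}{2\beta+\alpha}}.\tag{5}$$
For white noise this is the formula of Pinsker (1980).

## 4 Modulation

In this section and the next we use only (3). We assume that the $\xi_i$ are linear combinations of independent standardized variables with uniformly bounded moments of order $2q$, where $q\ge2$.

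For $f\in[0,1]^n$, the estimator $fZ$ has risk $R(f)=\sum_i\{v_if_i^2+\theta_i^2(1-f_i)^2\}$. Let $\mathcal F\subset[0,1]^n$ be closed and contain 0. Let $\tilde f$ minimize $R$ over $\mathcal F$, and put $R^*=R(\tilde f)$. The uniform entropy integral is
$$J(\mathcal F)=\int_0^1\sqrt{\log \mathcal N(x,\mathcal F)}\,dx,$$
where $\mathcal N(x,\mathcal F)$ is the largest $L_2(Q)$ covering number over probability measures $Q$. We write $\mathcal M_n$ for the projections $(1,\dots,1,0,\dots,0)$ and $\mathcal F_{\rm mon}$ for all nonincreasing modulators.

Let $\hat N\in\{1,\dots,n\}$ and $\hat v_1,\dots,\hat v_{\hat N}$ be arbitrary statistics. We assume that $\mathcal F$ is *closed under truncation*: it contains $(f_i1\{i\le l\})_i$ for every $f\in\mathcal F$ and every possible value $l$ of $\hat N$. Adding the truncations to a class cannot increase $R^*$, and changes $1+J(\mathcal F)$ by at most a constant factor. Let $\hat f$ minimize
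$$\hat R(f)=\sum_{i\le\hat N}\big\{\hat v_if_i^2+(Z_i^2-\hat v_i)(1-f_i)^2\big\}\tag{6}$$
over those $f\in\mathcal F$ that vanish beyond $\hat N$. We combine the three errors in Serban's theorem into
$$\mathcal E=\max\big\{|L(\hat fZ)-R^*|,\ |\hat R(\hat f)-R^*|,\ |R(\hat f)-R^*|\big\}.$$
For integers $0\le m<N\le n$, which enter only the analysis, put
$$\Delta=\sum_{i\le\hat N}|\hat v_i-v_i|+\sum_{i>\hat N}\theta_i^2,\qquad X=\sum_{i\le m}(\xi_i^2+v_i)+\sum_{N<i\le\hat N}(\xi_i^2+v_i).$$

**Theorem 1** *Assume one of the following:*

1. *$\xi$ is Gaussian or has independent coordinates, and $J=1+J(\mathcal F)$;*
2. *$\mathcal F\subset\mathcal F_{\rm mon}$, and $J=\log(2n)$.*

*Let $\kappa$ be a correlation bound on $(m,N]$. Then, for every $\theta$,*
$$\mathbb E\,\mathcal E\le C\left\{J\kappa\sqrt{\sum_{m<i\le N}v_i^2}+J\sqrt{\kappa\sum_{m<i\le N}v_i\theta_i^2}+\mathbb E\Delta+\mathbb EX+\sqrt{R^*\,\mathbb EX}\right\},\tag{7}$$
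*where $C$ depends only on the moment bound.*

All proofs are in the Appendix. With independent coordinates, $m=0$ and $N=\hat N=n$, inequality (7) is Serban's bound with $1+J(\mathcal F)$ in place of $J(\mathcal F)$. The class $\{0\}$ shows that the added 1 is needed.

If $\mathcal F$ is convex, the first-order condition at $\tilde f$ gives
$$\sum_i(v_i+\theta_i^2)(\hat f_i-\tilde f_i)^2\le R(\hat f)-R^*\le\mathcal E,\tag{8}$$
so the selected modulator is also close to the oracle.

## 5 Variance Estimation

Under correlation, the noise level at the frequencies that carry the signal need not equal the noise level at high frequencies. We therefore start at a high frequency and move down while the observed energies follow a power law. We then extrapolate from the place where the power law fails. Reading the exponent from a ratio of spectral energies is in the spirit of Robinson (1994), and the stopping rule is of the type introduced by Lepski (1990).

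Fix $M=2^K\le n$ with $K\ge2$, and a tolerance $0<\delta\le1/32$. For the octaves $I_k=\{i:2^{k-1}<i\le2^k\}$, put
$$W_k=\sum_{i\in I_k}Z_i^2,\qquad V_k=\sum_{i\in I_k}v_i,\qquad\hat\alpha_k=\log_2(W_{k+1}/W_k).$$

1. Let $\hat\alpha$ be the point of $[32\delta,2]$ nearest to $\hat\alpha_{K-1}$.
2. Let $\hat k$ be the least $k\in\{1,\dots,K\}$ such that $|\hat\alpha_j-\hat\alpha|\le16\delta$ for all $k\le j<K$.
3. Set
$$\hat N=2^{\hat k},\qquad\hat v_i=W_{\hat k}\,i^{\hat\alpha-1}\Big/\sum_{j\in I_{\hat k}}j^{\hat\alpha-1},\quad i\le\hat N.\tag{9}$$

A slope involving a zero energy fails the test in step 2. If $\hat\alpha_{K-1}$ is such a slope, we set $\hat\alpha=1$.

**Theorem 2** *For each $b\in(0,2)$ there are $\delta_0(b),C_b>0$ with the following property. Let $b\le\alpha<2$ and $\delta\le\delta_0(b)$. Let $m=2^{k_0}\ge1/\delta$ and $N=2^{k_1}$, with $k_0<k_1<K$. Suppose that*
$$|\log(v_i/v_j)-(\alpha-1)\log(i/j)|\le\delta,\qquad m<j\le i\le\min(2j,M),\tag{10}$$
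$$\sum_{i>N/2}\theta_i^2\le\delta V_{k_1}.\tag{11}$$
*Let $\kappa$ be a correlation bound on $(m,M]$, and put*
$$A=V(2m)+\sum_{k_0<k\le K}V_k\Big(\frac{\kappa}{\delta^22^k}\Big)^{q/2}.$$
*Then the statistics (9) satisfy*
$$\mathbb EX\le CA,\qquad\mathbb E\big(\Delta-C_b\,\delta V(N)\big)_+\le C\big\{A/\delta+\sqrt{\kappa/m}\,V(N)\big\},\tag{12}$$
*where $C$ depends only on $b$, $q$ and the moment bound.*

No estimate of the function $\sigma$ is needed.

## 6 Optimality and Adaptivity

We return to (1). From now on, $M$ is the largest power of two not exceeding $n/\log n$, and $\hat f$ is defined by (6) and (9). We consider tolerances with
$$\delta_n\le\delta_0(\alpha),\qquad\delta_n=n^{-o(1)},\qquad\omega(2\pi M/n)=o(\delta_n).\tag{13}$$
Every sufficiently small constant satisfies (13). Given any bound on $\omega$ that tends to zero, one can also choose $\delta_n\to0$. For example, $\delta_n=(\log\log n)^{-1/2}$ satisfies (13) for large $n$ whenever $\omega(x)=O(1/\log(1/x))$, whatever the value of $\alpha$. This covers stationary invertible ARMA and fractional ARIMA processes, fractional Gaussian noise, and spectra with additional logarithmic factors.

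The following is our main oracle inequality.

**Theorem 3** *Assume (M1)–(M3) and (13), and let $\beta,c>0$. Let $\mathcal F$ be closed under truncation. Suppose either that $\mathcal F\subset\mathcal F_{\rm mon}$, or that the errors are Gaussian and $J(\mathcal F)=O(D_n^p)$ for some $p<1/2$. Then there are $C,a>0$ such that, for all large $n$ and all $\theta\in\Theta(\beta,c)$,*
$$\mathbb E\,\mathcal E\le C\,\delta_n^{2\beta/(2\beta+\alpha)}\,r_n+n^{-a}R^*.\tag{14}$$

If $\mathcal F\supset\mathcal M_n$, projecting on the first $\lceil D_n\rceil$ coordinates shows that $R^*=O(r_n)$. The bound (14) is then $o(r_n)$ whenever $\delta_n\to0$. For independent errors this replaces Serban's $n^{-1/2}$ by $o(n^{-2\beta/(2\beta+1)})$.

To dispense with a bound on $\omega$, we combine several tolerances. Let $\hat\theta^j$ be the estimator $\hat fZ$ with $\mathcal F=\mathcal F_{\rm mon}$ and $\delta=2^{-j}$. Fix $j_0$, and let $\bar R$ be the positive part of $\hat R(\hat f)$ at $j=j_0$. Define
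$$\theta^\dagger=\hat\theta^{j_0}+\sum_{j=j_0}^n\Pi_j(\hat\theta^{j+1}-\hat\theta^j),$$
where $\Pi_j$ is the projection onto the centered Euclidean ball of radius $j^{-2}\bar R^{1/2}$.

**Theorem 4** *Assume (M1)–(M3), and consider the bound*
$$\sup_{\theta\in\Theta(\beta,c)}\mathbb E\|\hat\theta-\theta\|^2\le(1+o(1))\,r_n.\tag{15}$$

*(a) If $\mathcal F=\mathcal F_{\rm mon}$ and $\delta_n\to0$ satisfies (13), then $\hat fZ$ satisfies (15) for all $\beta,c>0$.*

*(b) For each $b\in(0,2)$ there is a $j_0$, depending only on $b$, such that $\theta^\dagger$ satisfies (15) whenever $\alpha\ge b$, $\beta\ge b$ and $c>0$. No rate is required in (2).*

*(c) If the errors are Gaussian, $\inf\sigma>0$ and $\int_{-\pi}^\pi1/g<\infty$, then*
$$\inf_{\hat\theta}\sup_{\theta\in\Theta(\beta,c)}\mathbb E\|\hat\theta-\theta\|^2\sim r_n.$$
*The infimum is over all estimators, including those that use $\sigma,g,\beta$ and $c$.*

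The last result has two parts. Part (a) shows that the power of $\delta$ in (14) is optimal for estimating $R^*$ when the variances are known only to satisfy (10). Part (b) shows that Theorem 4(b) cannot be extended to all $\beta>0$, even when $\alpha=1$.

**Theorem 5** *(a) Consider (3) with independent Gaussian coordinates. Let $\alpha\in(0,2)$, $\beta,c>0$ and $1\ge\delta_n=n^{-o(1)}$. There are two variance sequences, both within a factor 2 of $n^{-\alpha}i^{\alpha-1}$ and both satisfying (10), with the following property. For large $n$, every class $\mathcal F\ni0$ and every statistic $\hat\rho$, under one of the two sequences,*
$$\sup_{\theta\in\Theta(\beta,c)}\mathbb E|\hat\rho-R^*|\ge c_1\,\delta_n^{2\beta/(2\beta+\alpha)}\,n^{-2\alpha\beta/(2\beta+\alpha)},$$
*where $c_1=c_1(\alpha,\beta,c)>0$.*

*(b) Consider (1) with $\sigma\equiv1$ and Gaussian errors. Suppose that an estimator satisfies (15) for $c=1$, every $\beta>0$, and every spectral density $1\le g\le2$ that is constant near zero. Then there is a spectral density $1\le g\le2$, continuous at zero, for which*
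$$\limsup_{n\to\infty}n^a\,\mathbb E_{\theta=0}\|\hat\theta\|^2=\infty\quad\text{for every }a>0.$$

## 7 Discussion

Under the assumptions of Theorem 4, not knowing the scale function and the spectrum costs nothing to first order. The estimation step of Serban's clustering method can therefore be carried out when each curve has its own autocorrelation. We have not analyzed the clustering step.

The design is equispaced, and general classes of modulators require Gaussian errors in Theorem 3. Theorem 5(a) concerns the estimation of $R^*$, so the excess loss alone may be smaller than (14). The numerical constants were chosen for the proofs, and we make no claim about performance on short records.

## Appendix

We use three standard tools.

* **Moment bounds** (Whittle, 1960). If a vector $\xi$ as in Section 4 has covariance $\Sigma$, then
$$\big\|\,\|\xi\|^2-\operatorname{tr}\Sigma\,\big\|_{L_q}\le C\|\Sigma\|_F,\qquad\|y^T\xi\|_{L_{2q}}\le C(y^T\Sigma y)^{1/2}.\tag{16}$$
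* **Maximal inequalities.** For independent centered $T_i$ and $\mathcal G\subset[0,1]^n$, we have $\mathbb E\sup_{h\in\mathcal G}|\sum h_iT_i|\le C(1+J(\mathcal G))(\sum\mathbb ET_i^2)^{1/2}$ (Pollard, 1990). For arbitrary $T_i$ with $\mathbb E(\sum_IT_i)^2\le\sum_Iw_i$ on every interval $I$, we have $\mathbb E\max_l(\sum_{i\le l}T_i)^2\le\log_2^2(2n)\sum w_i$ (Serfling, 1970).
* **Regular variation** (Bingham, Goldie and Teugels, 1987). For every $\varepsilon>0$ and all small $\mu\le\lambda$, Potter's bounds place $g(\lambda)/g(\mu)$ between $\frac12(\lambda/\mu)^{\alpha-1-\varepsilon}$ and $2(\lambda/\mu)^{\alpha-1+\varepsilon}$. Since $0<\alpha<2$ and $g$ is integrable, it follows that, for small $\mu$,
$$\int_{-\pi}^\pi\frac{g(\lambda)}{\max(|\lambda|,\mu)^2}\,d\lambda\le C\frac{g(\mu)}\mu.\tag{17}$$

**Proof of Lemma 1:** For $\tau$ of bounded variation, put
$$T_\tau(\lambda)=\sum_j\tau(t_j)e^{\mathrm ij\lambda},\qquad H_i^\tau(\lambda)=\sum_j\tau(t_j)\phi_i(t_j)e^{\mathrm ij\lambda},\qquad k_\mu(\lambda)=\frac n{1+n\big||\lambda|-\mu\big|}.$$
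Summation by parts gives, for $|\lambda|\le\pi$ and $0\le\mu\le\pi$,
$$|T_\tau(\lambda\pm\mu)|\le Ck_\mu(\lambda),\qquad|H_i^\tau(\lambda)|\le Ck_{\pi i/n}(\lambda).\tag{18}$$

Let $\mu\ge1/n$ be small. On $\mu/2\le|\lambda|\le2\mu$ we have $|g(\lambda)/g(\mu)-1|\le C\{\omega(2\mu)+||\lambda|-\mu|/\mu\}$. On this set, $k_\mu^2$ has integral $O(n)$ and $k_\mu^2\,||\lambda|-\mu|$ has integral $O(\log(2+n\mu))$. Elsewhere $k_\mu\le C/\max(|\lambda|,\mu)$, and (17) applies. Hence
$$\int_{-\pi}^\pi k_\mu^2(\lambda)|g(\lambda)-g(\mu)|\,d\lambda\le Cng(\mu)\{\omega(2\mu)+(n\mu)^{-1/2}\}.\tag{19}$$

Now $v_i=(2\pi n^2)^{-1}\int|H_i^\sigma|^2g$. Parseval's identity and (18) for $\tau=\sigma^2$ give
$$\frac1{2\pi}\int|H_i^\sigma|^2=\sum_j\sigma^2(t_j)\phi_i^2(t_j)=n\bar\sigma^2+O(n/i).$$
The first claim follows from (19) with $\mu=\pi i/n$.

For the second claim, let $y$ be a unit vector supported on $I_k\subset(m,M]$. Put $\mu=\pi2^k/n$ and $H=\sum y_iH_i^\sigma$. Parseval's identity gives $\int|H|^2\le Cn$, and $g\le Cg(\mu)$ on $\mu/4\le|\lambda|\le2\mu$. Elsewhere, $|H|^2\le C2^k/\max(|\lambda|,\mu)^2$ by (18) and Cauchy–Schwarz. By (17),
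$$\operatorname{Var}(y^T\xi)\le Cg(\mu)/n\le C\min_{i\in I_k}v_i.$$
Applying Cauchy–Schwarz across the at most $\log_2n$ octaves gives $\kappa=O(\log n)$. ∎

Lemma 1, Potter's bounds and dominated convergence have the following consequence. If $N\to\infty$, $N/n\to0$, and $h\ge0$ is bounded and piecewise continuous with positive integral, then
$$\sum_{i\le N}v_ih(i/N)\sim Nu(N)\int_0^1x^{\alpha-1}h(x)\,dx.\tag{20}$$

**Proof of Theorem 1:** Let $\mathcal G=\mathcal F\cup\{f^2:f\in\mathcal F\}\cup\mathcal M_n$ and
$$U=\sup_{h\in\mathcal G}\Big|\sum_{m<i\le N}h_i(\xi_i^2-v_i)\Big|+\sup_{h\in\mathcal G}\Big|\sum_{m<i\le N}h_i\theta_i\xi_i\Big|.$$
If $f\in\mathcal F$ vanishes beyond $\hat N$, then
$$\hat R(f)-R(f)=\sum_{i\le\hat N}\big\{(1-f_i)^2(\xi_i^2-v_i+2\theta_i\xi_i)+(2f_i-1)(\hat v_i-v_i)\big\}-\sum_{i>\hat N}\theta_i^2,$$
$$L(fZ)-R(f)=\sum_{i\le\hat N}\big\{f_i^2(\xi_i^2-v_i)-2f_i(1-f_i)\theta_i\xi_i\big\}.$$
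The terms involving $\xi_i$ with $m<i\le N$ contribute at most $8U$ in absolute value. The other terms involving $\xi_i$ contribute at most $X+2\sqrt{XR(f)}$, by Cauchy–Schwarz. Both differences are thus bounded in absolute value by $w+2\sqrt{XR(f)}$, where $w=\Delta+8U+X$.

The truncation of $\tilde f$ at $\hat N$ has risk at most $R^*+\Delta$. Comparing it with $\hat f$ in (6) gives
$$R^*\le R(\hat f)\le R^*+3w+2\sqrt{XR(\hat f)}+2\sqrt{X(R^*+\Delta)}.$$
This implies $R(\hat f)\le C(R^*+w)$. Substituting back, we obtain
$$\mathcal E\le C_0\big(\Delta+U+X+\sqrt{XR^*}\big)\tag{21}$$
with an absolute constant $C_0$. The next lemma and Jensen's inequality complete the proof. ∎

**Lemma 2** *Under the assumptions of Theorem 1, with sums over $m<i\le N$,*
$$\mathbb EU\le CJ\Big\{\kappa\big(\textstyle\sum v_i^2\big)^{1/2}+\big(\kappa\sum v_i\theta_i^2\big)^{1/2}\Big\}.$$

**Proof of Lemma 2:** We have $\mathcal N(x,\mathcal G)\le\mathcal N(x,\mathcal F)+\mathcal N(x/2,\mathcal F)+2+x^{-2}$, so $J(\mathcal G)\le C(1+J(\mathcal F))$. For independent coordinates, the first maximal inequality gives the result.

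For Gaussian $\xi$, add an independent centered Gaussian vector with covariance $\kappa\operatorname{diag}(v_i)-\operatorname{Cov}(\xi)$ on $(m,N]$. The sum $\xi'$ has independent $N(0,\kappa v_i)$ coordinates, and
$$\mathbb E(\xi_i'\mid\xi)=\xi_i,\qquad\mathbb E(\xi_i'^2-\kappa v_i\mid\xi)=\xi_i^2-v_i.$$
Jensen's inequality reduces this case to the independent one.

If $\mathcal F\subset\mathcal F_{\rm mon}$, summation by parts bounds each supremum by the largest absolute partial sum. On an interval $I$, the two sums have variances at most $C\kappa^2\sum_Iv_i^2$ and $\kappa\sum_Iv_i\theta_i^2$, by (16). The second maximal inequality applies. ∎

**Proof of Theorem 2:** Take $\delta_0\le\min(b,1)/32$. Put $S_k=\sum_{I_k}\theta_i^2$ and $Q_k=\sum_{I_k}\xi_i^2$. Then
$$W_k=S_k+2\sqrt{S_k}\,\zeta_k+Q_k,$$
where $\zeta_k$ is the inner product of $\xi$ with a fixed unit vector supported on $I_k$. Pairing $j\in I_k$ with $2j-1$ and $2j$ in (10), and using $1/j\le\delta$, gives
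$$|\log_2(V_{k+1}/V_k)-\alpha|\le3\delta,\qquad k_0<k<K.\tag{22}$$
Thus the $V_k$ grow geometrically, and (11) gives $S_k\le\delta V_k$ for $k\ge k_1$. For $k>k_0$, (10) gives $v_i\le C2^{-k}V_k$ on $I_k$. By (16),
$$\|Q_k-V_k\|_{L_q}+\sqrt{V_k}\,\|\zeta_k\|_{L_q}+\mathbb E\zeta_k^2\le C\sqrt{\kappa2^{-k}}\,V_k.\tag{23}$$
We also use the elementary bound
$$\sum_{i\le2^k}i^{x-1}\le\frac Cx\sum_{i\in I_k}i^{x-1},\qquad0<x\le2.\tag{24}$$

Call $k\in[k_1,K]$ *good* if $|W_k-V_k-S_k|\le\delta V_k$, and *bad* otherwise. By (23), $k$ is bad with probability at most $C\{\kappa/(\delta^22^k)\}^{q/2}$. A good $k$ has $1-\delta\le W_k/V_k\le1+2\delta$. Hence $|\hat\alpha_k-\alpha|\le8\delta$ when $k$ and $k+1$ are both good. Let $\Omega$ be the event that every $k\in[k_1,K]$ is good.

*Step 1: the variances on $\Omega$.* Here $|\hat\alpha-\alpha|\le8\delta$ and $\hat k\le k_1$. The stopping rule gives $|\hat\alpha_j-\alpha|\le24\delta$ for $\hat k\le j<K$. Summing these slopes down from $k_1$ and using (22),
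$$|\log(W_k/V_k)|\le C\delta(1+k_1-k),\qquad\max(\hat k,k_0+1)\le k\le k_1.$$

Let $i\in I_k$ with $k_0<k\le\hat k$. For $j\in I_{\hat k}$, iterating (10) shows that $\log(v_j/v_i)$ differs from $(\hat\alpha-1)\log(j/i)$ by at most $C\delta(1+\hat k-k)$. Since
$$\frac{\hat v_i}{v_i}=\frac{W_{\hat k}}{V_{\hat k}}\cdot\frac{\sum_{j\in I_{\hat k}}v_j/v_i}{\sum_{j\in I_{\hat k}}(j/i)^{\hat\alpha-1}},$$
we also have $|\log(\hat v_i/v_i)|\le C\delta(1+k_1-k)$.

In their respective ranges, $|W_k-V_k|$ and $\sum_{I_k}|\hat v_i-v_i|$ are therefore at most
$$d_k=V_k\big(e^{C\delta(1+k_1-k)}-1\big),$$
where $C$ is absolute. By (22) and $e^x-1\le xe^x$, for $\delta_0(b)$ small enough,
$$\sum_{k_0<k\le k_1}d_k\le C_b\,\delta V(N).$$

It remains to treat $i\le m$. If $\hat k>k_0$, then (24) gives $\sum_{i\le m}\hat v_i\le C_b(V_{k_0+1}+d_{k_0+1})$. If $\hat k\le k_0$, the slopes from $\hat k$ onward are at least $b/4$, so
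$$\sum_{i\le\hat N}\hat v_i+\sum_{\hat k\le k\le k_0}W_k\le C_bW_{k_0+1}\le C_b(V_{k_0+1}+d_{k_0+1}).$$

*Step 2: the discarded signal on $\Omega$.* The indices $i>N$ contribute at most $\delta V(N)$. For $\hat k<k\le k_0$, use $S_k\le2W_k+2Q_k$. For $\max(\hat k,k_0)<k\le k_1$, the inequality $2\sqrt{S_k}|\zeta_k|\le S_k/2+2\zeta_k^2$ gives
$$S_k\le2d_k+2|Q_k-V_k|+4\zeta_k^2.$$
Together with Step 1, this shows that on $\Omega$,
$$\Delta\le C_b\Big\{\delta V(N)+V(2m)+\sum_{i\le m}\xi_i^2+\sum_{k_0<k\le k_1}\big(|Q_k-V_k|+\zeta_k^2\big)\Big\}.\tag{25}$$
By (23), the last sum has expectation at most $C\sqrt{\kappa/m}\,V(N)$.

*Step 3: the complement of $\Omega$.* Let $k'$ be the largest bad index, and put $k^*=\min(k'+1,K)$. Then $\hat k\le k^*$: this is trivial if $k^*=K$, and otherwise all the octaves $k^*,\dots,K$ are good. Put
$$X'=1_{\Omega^c}\sum_{i\le2^{k^*}}(\xi_i^2+v_i).$$
By (22),
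$$X'\le\sum_{i\le m}(\xi_i^2+v_i)+\sum_{k_0<k\le K}(Q_k-2V_k)_++C_b\sum_{k_1\le k\le K}V_k1\{k\text{ is bad}\}.$$
Since $(Q_k-2V_k)_+\le V_k|Q_k/V_k-1|^q$, (23) gives $\mathbb EX'\le CA$. Also $X\le\sum_{i\le m}(\xi_i^2+v_i)+X'$, which proves the first part of (12).

Because $\hat\alpha\ge32\delta$, every slope from $\hat k$ onward is at least $16\delta$. With (24), this gives on $\Omega^c$
$$\sum_{i\le\hat N}\hat v_i+\sum_{\hat k\le k\le k^*}W_k\le CW_{k^*}/\delta\le CX'/\delta,$$
where we used $W_{k^*}\le2S_{k^*}+2Q_{k^*}\le2X'$. Applying $S_k\le2W_k+2Q_k$ for $\hat k<k\le k_1$ yields $\Delta\le\delta V(N)+CX'/\delta$ on $\Omega^c$. Together with (25), this proves the second part of (12). ∎

**Proof of Theorem 3:** We prove a more precise statement, which is needed for Theorem 4. Let $b\le\alpha$ and $0<\beta'\le\beta$, and let $\delta=\delta_n$ satisfy (13) with $\delta_0(b)$ in place of $\delta_0(\alpha)$. Put
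$$y=\{4/(\alpha\delta)\}^{1/(2\beta'+\alpha)}.$$
Choose powers of two $N\in[2yD_n,4yD_n)$ and $m\asymp D_n^{1-\varepsilon}$, where $\varepsilon>0$ is small and fixed. For large $n$ we have $1/\delta\le m<N<M$. Lemma 1 and (13) give (10) and $\kappa=O(\log n)$.

By (13), $\omega(2\pi M/n)\log(N/D_n)\to0$. Hence $u(N)\sim u(D_n)(N/D_n)^{\alpha-1}$. From (4) and (20),
$$V(N)\sim(1+\alpha/\beta)(N/D_n)^\alpha r_n,\qquad V_{k_1}\sim(1-2^{-\alpha})V(N).$$
Since $1-2^{-\alpha}\ge3\alpha/8$, for large $n$ and every $\theta\in\Theta(\beta,c)$,
$$\sum_{i>N/2}\theta_i^2\le y^{-2\beta'}r_n=\tfrac14\alpha\delta y^\alpha r_n\le\delta V_{k_1}.$$
This is (11). Moreover, $\delta V(N)\le C_1\delta^{2\beta'/(2\beta'+\alpha)}r_n$, where $C_1$ depends only on $b$ and $\beta'$.

The other terms are smaller than $r_n$ by a power of $n$. Indeed, $q>2\alpha$ and eventually $m\ge\kappa/\delta^2$, so Potter's bounds give
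$$A\le Cmu(m)\le Cr_n(m/D_n)^{\alpha/2}.$$
Also $V(N)=r_nn^{o(1)}$, $\max_{m<i\le N}v_i\le CV(N)/m$, and $\sum_{i>m}\theta_i^2\le Cr_nD_n^{2\beta\varepsilon}$. Lemma 2 therefore gives
$$\mathbb EU\le Jr_nD_n^{-1/2+\varepsilon(\beta+1/2)+o(1)}.$$
Choose $\varepsilon$ small enough. By Theorem 2 there is $a'>0$ such that, uniformly on $\Theta(\beta,c)$,
$$\mathbb E\Big\{\big(\Delta-C_bC_1\delta^{2\beta'/(2\beta'+\alpha)}r_n\big)_++U+X\Big\}=O(n^{-a'}r_n).\tag{26}$$
Take $b=\alpha$ and $\beta'=\beta$. Then (14) follows from (21), (26) and $\sqrt{R^*\mathbb EX}\le Cn^{-a'/2}(R^*+r_n)$. ∎

**Proof of Theorem 4(a):** Pinsker's modulator $f_i=\{1-(i/D_n)^\beta\}_+$ is nonincreasing. Its squared bias on $\Theta(\beta,c)$ is at most $c^2D_n^{-2\beta}$. By (20) and (4), its variance is asymptotic to
$$D_nu(D_n)\frac{2\beta^2}{\alpha(\alpha+\beta)(\alpha+2\beta)}\sim\frac{2\beta}\alpha c^2D_n^{-2\beta}.$$
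Thus $R^*\le R(f)\le(1+o(1))r_n$ uniformly on the ellipsoid. Now apply Theorem 3. ∎

**Proof of Theorem 4(b):** Take any sequence $\theta=\theta_n\in\Theta(\beta,c)$. Write $o_1(r_n)$ for a nonnegative variable with expectation $o(r_n)$. Apply (21) and (26) with $\beta'=b$ and a fixed $\delta=2^{-j}\le\delta_0(b)$. Since $R^*\le(1+o(1))r_n$, the error of the $j$th estimator satisfies
$$\mathcal E_j\le\varepsilon_jr_n+o_1(r_n),\qquad\varepsilon_j=C_2\,2^{-jb/(b+1)},\tag{27}$$
where $C_2$ depends only on $b$.

Let $h=\hat f^{j+1}-\hat f^j$ be the difference of two successive modulators. Then
$$\|hZ\|^2\le2\sum h_i^2(\theta_i^2+v_i)+2\sum h_i^2(\xi_i^2-v_i).$$
By (8), the first sum is at most $2\mathcal E_j+2\mathcal E_{j+1}$. For the second, expand $h^2$ in terms of $(\hat f^{j+1})^2$, $\hat f^{j+1}\hat f^j$ and $(\hat f^j)^2$. Each of these lies in $\mathcal F_{\rm mon}$ and vanishes beyond one of the two cutoffs. Its sum against $\xi_i^2-v_i$ is therefore bounded by the corresponding $U+X$. Hence
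$$\|\hat\theta^{j+1}-\hat\theta^j\|^2\le8\varepsilon_jr_n+o_1(r_n).\tag{28}$$

Choose $j_0\ge100$ so that $2^{-j_0}\le\delta_0(b)$ and $\varepsilon_j\le j^{-4}/100$ for all $j\ge j_0$. By (27), $\mathbb E\bar R\le2r_n$ for large $n$. Passing to subsequences, we may assume that one of two cases holds for all $n$.

Suppose first that $R^*\le r_n/2$. Since $\sum_{j\ge j_0}j^{-2}\le1/99$, Minkowski's inequality gives, for large $n$,
$$\{\mathbb EL(\theta^\dagger)\}^{1/2}\le\big(\sqrt{0.51}+\sqrt2/99\big)\sqrt{r_n}<\sqrt{r_n}.$$

Suppose next that $R^*>r_n/2$. Then $\bar R\ge r_n/4-o_1(r_n)$ by (27). The squared length that $\Pi_j$ removes from the $j$th increment is at most
$$\big(\|\hat\theta^{j+1}-\hat\theta^j\|^2-j^{-4}\bar R\big)_+.$$
For each fixed $j$ this is $o_1(r_n)$, by (28). So for every fixed $l>j_0$,
$$\{\mathbb E\|\theta^\dagger-\hat\theta^l\|^2\}^{1/2}\le\{o(1)+\sqrt2/(l-1)\}\sqrt{r_n}.$$
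Also $\mathbb EL(\hat\theta^l)\le(1+\varepsilon_l+o(1))r_n$. Letting $n\to\infty$ and then $l\to\infty$ proves (15). ∎

**Proof of Theorem 4(c):** Pinsker's modulator gives the upper bound. For the lower bound we use his Gaussian prior, multiplied in the time domain by a smooth approximation of $\sigma$.

Fix $\varepsilon\in(0,1/2)$. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le\sup\sigma$, and put $\tau=\chi/\sigma-1$. We can make $\|\tau\|_2$ arbitrarily small, and we take it so small that $(1-\varepsilon)\|\chi\|_2^2<\bar\sigma^2$. Let $\nu=\pi D_n/n$. Let $x$ be a stationary centered Gaussian sequence, independent of $e$, with spectral density
$$p(\lambda)=(1-\varepsilon)g(\lambda)\{(\nu/|\lambda|)^\beta-1\}\,1\{\varepsilon\nu\le|\lambda|\le\nu\}.$$
The prior is $s(t_j)=\chi(t_j)x_j$.

*Step 1: the prior concentrates on the ellipsoid.* We have
$$\mathbb E\theta_i^2=\frac1{2\pi n^2}\int|H_i^\chi|^2p,\qquad\sum_i|H_i^\chi(\lambda)|^2=n\sum_j\chi^2(t_j).$$
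Repeated summation by parts gives $|H_i^\chi(\lambda)|\le C_ln(1+|i-n|\lambda|/\pi|)^{-l}$ for every $l$. Consequently,
$$\mathbb E\sum_ii^{2\beta}\theta_i^2\sim(1-\varepsilon)\frac{\|\chi\|_2^2}{\bar\sigma^2}D_n^{2\beta+1}u(D_n)\int_\varepsilon^1z^{\alpha-1}(z^\beta-z^{2\beta})\,dz.$$
By (4), the limit is less than $c^2$.

The part of the sum with $i>2D_n$ has expectation $O(n^{-l})$ for every $l$. The covariance matrix of $\theta$ has norm at most $C\sup p/n=O(D_n^{-2\beta-1})$. By (16), the part with $i\le2D_n$ deviates from its mean by $O(D_n^{-1/2})$ in every $L_l$ norm. Thus $\mathbb P(\theta\notin\Theta)=O(n^{-l})$ for every $l$.

Estimators may be projected onto $\Theta$, and $\mathbb E\|\theta\|^4$ is bounded. By Cauchy–Schwarz, the minimax risk is therefore at least the Bayes risk minus $o(r_n)$.

*Step 2: the Bayes risk.* Write $e=e'+e''$, with independent Gaussian terms of spectral densities $(1-\varepsilon)g$ and $\varepsilon g$. Reveal
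$$Y_j'=x_j+e_j'\quad(j\in\mathbb Z),\qquad Y_j''=\tau(t_j)x_j+e_j''\quad(1\le j\le n).$$
Since $Y_j=\sigma(t_j)(Y_j'+Y_j'')$, this cannot increase the Bayes risk. By Wiener filtering, the conditional covariance of $x$ given $Y'$ has spectral density
$$h(\lambda)=(1-\varepsilon)g(\lambda)\{1-(|\lambda|/\nu)^\beta\}\,1\{\varepsilon\nu\le|\lambda|\le\nu\}.$$

Let $\Gamma(h)$ denote the $n\times n$ covariance matrix with spectral density $h$. Put $P=\Gamma(h)$ and $\Lambda=\operatorname{diag}(\tau(t_j))$. Observing $Y''$ reduces $P$ by
$$P'=P\Lambda\{\Lambda P\Lambda+\varepsilon\Gamma(g)\}^{-1}\Lambda P.$$
Cauchy–Schwarz gives $(y^Tz)^2\le(y^T\Gamma(1/g)y)(z^T\Gamma(g)z)$, and hence $\Gamma(g)^{-1}\preceq\Gamma(1/g)$. It follows that
$$\operatorname{tr}P'\le\frac{\sup h}\varepsilon\operatorname{tr}\{\Gamma(1/g)\Lambda P\Lambda\}=\frac{\sup h}{4\pi^2\varepsilon}\iint\frac{h(\mu)}{g(\lambda)}|T_\tau(\lambda-\mu)|^2\,d\lambda\,d\mu.$$

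The function $\tau$ has bounded variation. The function $1/g$ is integrable and satisfies (2) with $2-\alpha$ in place of $\alpha$. So (18), (19) and Parseval's identity give
$$\frac1{2\pi}\int\frac{|T_\tau(\lambda-\mu)|^2}{g(\lambda)}\,d\lambda=\frac{n\{\|\tau\|_2^2+o(1)\}}{g(\mu)},$$
uniformly on the support of $h$. Since $h\le g$, we obtain
$$n^{-1}\operatorname{tr}P'\le C_\varepsilon\{\|\tau\|_2^2+o(1)\}D_nu(D_n),$$
where $C_\varepsilon$ does not depend on $\chi$.

The Bayes risk is at least $n^{-1}\sum_j\chi^2(t_j)(P-P')_{jj}$. After division by $D_nu(D_n)$, its lower limit is at least
$$(1-\varepsilon)\frac{\|\chi\|_2^2}{\bar\sigma^2}\int_\varepsilon^1z^{\alpha-1}(1-z^\beta)\,dz-C_\varepsilon\|\tau\|_2^2\sup\sigma^2.$$
Let $\|\tau\|_2\to0$ and then $\varepsilon\to0$. The limit is $\beta/\{\alpha(\alpha+\beta)\}$, which by (4) is also the limit of $r_n/\{D_nu(D_n)\}$. ∎

**Proof of Theorem 5(a):** Write $\delta=\delta_n$ and $v_i=n^{-\alpha}i^{\alpha-1}$. Choose $N\asymp(n^\alpha/\delta)^{1/(2\beta+\alpha)}$ so that $I=(N/2,N]$ satisfies $\delta N^{2\beta}\sum_Iv_i\le c^2/2$. Let $v_i'=v_i(1+\delta1\{i\in I\})$. Both sequences satisfy (10).

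Under $v'$, take $\theta=0$, so that $R^*=0$. Under $v$, take $\theta_i=\sqrt{\delta v_i}\,z_i1\{i\in I\}$ with independent standard normal $z_i$. The marginal law of $Z$ is the same in the two cases. In the second case, by the law of large numbers, with probability tending to one we have $\theta\in\Theta(\beta,c)$ and
$$R^*\ge\sum_I\frac{v_i\theta_i^2}{v_i+\theta_i^2}\ge\delta\sum_Iv_i\frac{z_i^2}{1+z_i^2}\ge t,\qquad t=c_2\,\delta\sum_Iv_i,$$
where $c_2>0$ is absolute.

If $\mathbb P(\hat\rho\ge t/2)\ge1/2$, the mean absolute error in the first case is at least $t/4$. Otherwise, its supremum over $\Theta(\beta,c)$ in the second case is at least $(1/4-o(1))t$. Finally, $t$ has the stated order. ∎

**Proof of Theorem 5(b):** Put $\beta_l=2^{-l-2}$ and $g_0=1$. We construct step functions $g_l$ inductively, each nonincreasing in $|\lambda|$ and constant near zero. Given $g_{l-1}$, write $\beta=\beta_l$ and $G=g_{l-1}(0)$. Choose $\varepsilon>0$ with $(1-\varepsilon)(1+\beta)^{2\beta}>1$, and define $N$ by
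$$\beta GN^{2\beta+1}=(1-\varepsilon)(2\beta+1)n.$$
Let the noise have spectral density $g_{l-1}$. Let $(s(t_j))_j$ be an independent stationary centered Gaussian sequence with spectral density $p_n=\beta G\,1\{|\lambda|\le\pi N/n\}$.

Put $y=n|\lambda|/\pi$. Using (18), $i^{2\beta}\le y^{2\beta}+|i-y|^{2\beta}$ and $2\beta<1$, we get
$$n^{-2}\sum_ii^{2\beta}|H_i^1(\lambda)|^2\le y^{2\beta}+C.$$
Hence $\mathbb E\sum i^{2\beta}\theta_i^2\le1-\varepsilon+o(1)$. The covariance matrix of $\theta$ has norm at most $\beta G/n$, so this quadratic form has variance $O(n^{2\beta-1})$. Thus $\mathbb P(\theta\in\Theta(\beta,1))\to1$. In the same way, $\|\theta\|^2/\mathbb E\|\theta\|^2\to1$ in $L_2$. By (5),
$$\frac{\mathbb E\|\theta\|^2}{r_n}=\frac{\beta GN}{nr_n}\longrightarrow\{(1-\varepsilon)(1+\beta)^{2\beta}\}^{1/(2\beta+1)}>1.$$

Apply (15) and Minkowski's inequality on the event $\theta\in\Theta(\beta,1)$. For some $c_l>0$ and all large $n$, this gives
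$$\mathbb E\|\hat\theta\|^2\ge c_lr_n>n^{-2\beta_l}.\tag{29}$$
Choose such an $n=n_l$, and set $g_l=g_{l-1}+p_{n_l}$. At this sample size, the marginal law of the data is the law under $\theta=0$ and noise spectrum $g_l$. So (29) holds under that law.

For fixed $n_l$, the Gaussian density of the data depends continuously on the spectrum in $L_1$, among spectra with values in $[1,2]$. By Fatou's lemma, the strict inequality $\mathbb E_{\theta=0}\|\hat\theta\|^2>n_l^{-2\beta_l}$ persists in an $L_1$ neighborhood of $g_l$. At each later stage, $\int p_n\to0$ as $n\to\infty$. We can therefore choose the later sample sizes so large that $g=\lim g_l$ lies in all of these neighborhoods.

We have $1\le g\le\prod_l(1+\beta_l)<2$, and $g(\lambda)$ tends to this product as $\lambda\to0$. Under $g$, the risk at $\theta=0$ exceeds $n_l^{-2\beta_l}$ for every $l$. Since $\beta_l\to0$, the claim follows. ∎
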